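# Approximating Non-Metric Facility Location with Biclique-Free Conflict Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncapacitated facility location can be approximated within a constant factor on metrics, but is as hard as set cover on arbitrary distances. We determine how the transition between the two cases depends on the *conflict graph* introduced by Casel, whose edges are the pairs of points that violate the triangle inequality. Distances are symmetric and given for all pairs of the $n$ points. If the conflict graph has no subgraph $K_{s,t}$, where $s\le t$ and $t\ge2$, we compute an $\mathcal O(\log t)$-approximation in time $n^{\mathcal O(s)}$ and an $\mathcal O(s+\log t)$-approximation in polynomial time. Neither the number of conflicts nor the number of points involved in them enters these bounds.

For $K_{t,t}$-free conflict graphs, both ratios have optimal order under standard assumptions. Ratio $\frac13\ln t$ is NP-hard for every sufficiently large fixed $t$. Algorithms with running time $h(t)\,n^{\mathcal O(1)}$ need ratio $\Omega(t)$, unless W[1] has randomised fpt-algorithms. If $\mathsf P\ne\mathsf{NP}$, a hereditary class of conflict graphs admits a polynomial-time constant factor approximation exactly when it excludes some biclique as a subgraph. For $k$-median with $K_{s,t}$-free conflict graphs, we obtain a constant factor with $\mathcal O(k\log t)$ centres in time $n^{\mathcal O(s)}$.

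**2012 ACM Subject Classification** Theory of computation: Facility location and clustering

**Keywords and phrases** facility location, conflict graph, local search, parameterised approximation

## 1 Introduction

Approximation algorithms for clustering depend on being able to send a client to the centre of a nearby client. The triangle inequality bounds the cost of this detour, and much is lost without it. The standard example is UNCAPACITATED FACILITY LOCATION (UFL). On metrics it has constant factor approximations [19, 17]; see [13] for recent work at the hardness threshold of about $1.463$ from [11]. On arbitrary distances, the logarithmic ratio of Hochbaum [14] is optimal unless $\mathsf P=\mathsf{NP}$ [8]. Measured or learned distances may be far from arbitrary without being metrics, so one would like to know which violations of the triangle inequality cause this jump.

Casel [4] takes this example as her starting point. She calls a pair $\{u,v\}$ a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some point $x$, and proposes to judge an instance by the graph which its conflicts form. She gives parameterised approximations for lower-bounded clustering, in particular with respect to the vertex cover number of this graph, and suggests applying the approach to other clustering problems. For the travelling salesman problem there are related results, parameterised by the number of points in violated triangles or by the number of points whose removal leaves a metric [23, 2, 22]. All these algorithms spend exponential time on a set of points which meets every violated triangle. They become inefficient as soon as the errors are scattered over the data, even if the conflict graph is a matching. Repairing the distances, for which Fan [9] gives a constant factor approximation, does not remove the difficulty, because a solution is still charged its original cost.

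We show that for UFL the decisive feature of the conflict graph is the size of its bicliques. If it has no subgraph $K_{s,t}$ with $s\le t$, then ratio $\mathcal O(s+\log t)$ is achievable in polynomial time (Theorem 2). Our main result is that ratio $\mathcal O(\log t)$ is achievable in time $n^{\mathcal O(s)}$ (Theorem 6). The condition is mild. A graph with vertex cover number, maximum degree, treewidth or degeneracy $r$ is $K_{r+1,r+1}$-free, and $K_{t,t}$-free graphs can have $\Omega(n^{2-2/(t+1)})$ edges. We are not aware of an earlier constant factor for UFL on any of the classes of conflict graphs of bounded degree, treewidth or degeneracy. It matters that the biclique is excluded from the conflict graph: excluding it from the input graph of DOMINATING SET is not expected to give a constant factor [20].

Lower bounds complete the picture. For large fixed $t$, the best polynomial-time ratio on $K_{t,t}$-free conflict graphs is $\Theta(\log t)$, unless $\mathsf P=\mathsf{NP}$ (Theorem 8). If the degree of the polynomial may not depend on $t$, the best ratio is $\Theta(t)$, unless W[1] has randomised fpt-algorithms (Theorem 9). On every hereditary class of conflict graphs with arbitrarily large bicliques, UFL is as hard to approximate as on arbitrary distances (Theorem 10).

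The main algorithm is a local search. It is guided by a potential other than the true cost, an idea inspired by the set cover algorithm of Gupta, Lee and Li [12]. As in [7, 10], the analysis cuts a local and a global optimum into small groups which define test moves. Those papers draw the groups from the geometry of the input, whereas our input has no metric at all. The key step is to show that an excluded biclique forces a triangle inequality along suitably redundant paths, for all but a polynomial in $t$ of the points. The potential is designed to make these exceptions affordable.

## 2 Preliminaries

A graph is *$K_{s,t}$-free* if it has no subgraph $K_{s,t}$, induced or not. Equivalently, any $s$ vertices have fewer than $t$ common neighbours. A class of graphs is *hereditary* if it is closed under induced subgraphs. Running times omit factors polynomial in the encoding length of the numbers. Constants in $\mathcal O$-notation are absolute, and we do not optimise them. Each theorem is stated at the end of the argument that proves it.

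### 2.1 Problem Definition

An instance of UFL has a set $V$ of $n\ge2$ points and a symmetric function $d\colon V\times V\to\mathbb Q_{\ge0}$ with $d(v,v)=0$. It also has non-empty sets $D,F\subseteq V$ of *clients* and *facilities*, which may overlap, and an opening cost $f_i\in\mathbb Q_{\ge0}$ for each $i\in F$. The task is to find a non-empty $S\subseteq F$ minimising $f(S)+\operatorname{conn}(S)$, where
$$f(S)=\sum_{i\in S}f_i,\qquad \operatorname{conn}(S)=\sum_{j\in D}\min_{i\in S}d(i,j).$$
We write OPT for the optimum value. In $k$-MEDIAN there are no opening costs, and $\operatorname{conn}(S)$ is minimised subject to $|S|\le k$.

### 2.2 Conflicts

Following [4], the *conflict graph* $G_c$ has the conflicts as edges and the points involved in them as vertices. Conflicts between two clients or two facilities count as well. Two points are *compatible* if they do not form a conflict, and every point is compatible with itself. Hence
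$$d(u,v)\le d(u,x)+d(x,v)\qquad\text{for all compatible }u,v\text{ and all }x\in V. \tag{1}$$
Nothing is required of the pairs $\{u,x\}$ and $\{x,v\}$ here. On the other hand, (1) does not extend to detours over two or more intermediate points.

Until the end of Section 4, $G_c$ is $K_{s,t}$-free for given integers $1\le s\le t$ with $t\ge2$. We may assume $t\le n$. The assumption on $G_c$ is used through the following counting facts.

▶ **Lemma 1.** *Let $Y\subseteq V$ and let $w$ be a positive integer.*

*(a) If $|Y|\ge s$, then fewer than $t$ points are compatible with no member of $Y$.*

*(b) If $|Y|\ge tw$, then fewer than $t$ points are compatible with fewer than $w$ members of $Y$.*

**Proof.** Part (a) restates that $G_c$ is $K_{s,t}$-free. For (b), suppose that $X$ is a set of $t$ such points. At most $t(w-1)$ members of $Y$ are compatible with some member of $X$, so at least $t$ are compatible with none. Since $|X|\ge s$, this contradicts (a). ◀

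## 3 Parameterisation by Excluded Bicliques

We start with a polynomial-time algorithm based on the filtering method of [18, 19]. Let $(x,y)$ be an optimum solution of the relaxation
$$\min\ \sum_{i}f_iy_i+\sum_{i,j}d(i,j)x_{ij}\quad\text{subject to}\quad\sum_i x_{ij}=1\ \ (j\in D),\qquad 0\le x_{ij}\le y_i .$$
Put $C_j=\sum_i d(i,j)x_{ij}$ and $F_j=\{i\in F: d(i,j)\le2C_j\}$. Markov's inequality gives $y(F_j)\ge\frac12$.

The metric algorithm charges each facility once. We allow $2s-1$ charges, record them as marks, and call a facility *full* once it carries $2s-1$ marks.

**step (1)** Process the clients by non-decreasing $C_j$.

- If an open facility lies within distance $6C_j$ of $j$, do nothing.
- Otherwise, if the non-full facilities in $F_j$ have total $y$-value at least $\frac14$, make $j$ a *pivot*. It marks each of these facilities and opens a cheapest one, called $i_j$.
- Otherwise *defer* $j$. Let $F'_j$ be the set of facilities in $F_j$ that are full at this moment, so $y(F'_j)\ge\frac14$.

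**step (2)** Use the greedy algorithm for weighted set cover to open a facility in $F'_j$ for every deferred client $j$.

Every client is connected at cost at most $6C_j$. A pivot pays at most four times the sum of $f_iy_i$ over the facilities it marks. Step (1) therefore costs at most $4(2s-1)\sum_if_iy_i$.

For step (2), fix a full facility $i$ and consider the $2s-1$ pivots $p$ that marked it. The facilities $i_p$ are distinct, since no facility within distance $6C_p$ was open when $p$ was processed. Let $j$ be a deferred client with $i\in F'_j$. Each of these pivots precedes $j$, so $C_p\le C_j$. If $j$ were compatible with both $p$ and $i_p$, two applications of (1) would give
$$d(j,i_p)\le d(j,p)+d(p,i_p)\le d(j,i)+d(i,p)+d(p,i_p)\le6C_j,$$
and $j$ would not have been deferred.

Thus $j$ is in conflict with $s$ of these pivots or with $s$ of their facilities. By Lemma 1(a), at most $2\binom{2s-1}{s}t\le4^st$ deferred clients have $i\in F'_j$. The set cover instance therefore has sets of size at most $4^st$, and $4y$ is a fractional cover. By Chvátal [6], the greedy algorithm on sets of size at most $b$ pays at most $1+\ln b$ times the cost of any fractional cover. Step (2) hence costs at most $4(1+\ln(4^st))\sum_if_iy_i$. Adding up proves:

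▶ **Theorem 2.** *For $K_{s,t}$-free conflict graphs with $1\le s\le t$ and $t\ge2$, UFL has a $(14s+4\ln t)$-approximation whose running time is a polynomial independent of $s$ and $t$.*

No rounding of this relaxation can avoid the linear term. Take $2s$ facilities of cost $1$. For each set of $s-1$ facilities take a client at distance $s$ from them, and let all other distances be $0$. The conflict graph is bipartite with client degrees below $s$, so it is $K_{s,s}$-free. Every solution costs at least $s$, whereas setting all $y_i=1/(s+1)$ gives a fractional solution of cost less than $2$.

## 4 A Logarithmic Ratio by Local Search

A local search analysis closes a facility and redirects its clients to other facilities nearby. By Lemma 1(a), almost every client is compatible with one of any $s$ such *backups*. This leaves three problems. We need a meaning of "nearby" under which compatibility bounds the distance. We need small moves which leave $s$ backups available. Finally, a few clients may be unable to use any backup. The next three subsections address these problems in turn.

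### 4.1 Bridges

A *bridge of length $\ell$* between points $u$ and $v$ is a set of $2t^2$ points, each within distance $\ell$ of both $u$ and $v$. Bridges are abundant.

▶ **Lemma 3.** *For every $i\in V$ there is a set $E(i)$ of at most $3t^3$ points such that every $j\notin E(i)$ has a bridge of length $2d(i,j)$ to $i$.*

**Proof.** If $n\le2t^3$, take $E(i)=V$. Otherwise let $Y$ consist of $2t^3$ points closest to $i$. Let $E(i)$ consist of $Y$ and the points compatible with fewer than $2t^2$ members of $Y$. Lemma 1(b) gives $|E(i)|\le2t^3+t$. If $j\notin E(i)$ and $x\in Y$ is compatible with $j$, then $d(i,x)\le d(i,j)$, and (1) gives $d(j,x)\le2d(i,j)$. ◀

A *chain* from $v_0$ to $v_r$ is a sequence of points $v_0,\dots,v_r$, with $r\ge0$, together with a bridge between each two consecutive points. Its *length* is the sum of the lengths of its bridges. Along chains, the triangle inequality survives up to a factor $2$ and a few exceptions.

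▶ **Lemma 4.** *Let $v\in V$ and let $K$ be a set of $s$ points. Suppose that each $b\in K$ is reached from $v$ by a chain with at most $h$ bridges and length at most $\ell$. Then all but at most $(sh+1)t$ points $j\in V$ satisfy*
$$\min_{b\in K}d(j,b)\le d(j,v)+2\ell .$$

**Proof.** Fix one chain for each $b\in K$. For each of their at most $sh$ bridges, discard the points compatible with fewer than $2t$ of its members. Also discard the points compatible with no member of $K$. By Lemma 1, at most $(sh+1)t$ points are discarded.

Let $j$ be a remaining point and let $b\in K$ be compatible with $j$. Let $v=v_0,\dots,v_r=b$ be the chain of $b$, with bridges $B_1,\dots,B_r$ of lengths $\ell_1,\dots,\ell_r$. The case $r=0$ is trivial. Otherwise let $X_g$ be the set of members of $B_g$ compatible with $j$, so $|X_g|\ge2t$. We show by induction on $g$ that at least $t$ points $x\in X_g$ satisfy
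$$d(j,x)\le d(j,v)+2(\ell_1+\dots+\ell_{g-1})+\ell_g. \tag{2}$$

For $g=1$, all of $X_1$ satisfies (2), by (1) with intermediate point $v$. Suppose that $t$ points of $X_g$ satisfy (2). By Lemma 1(a), at least $t$ points $x'\in X_{g+1}$ are compatible with one of them, say with $x$. Applying (1) twice gives
$$d(j,x')\le d(j,x)+d(x,x')\le d(j,x)+d(x,v_g)+d(v_g,x')\le d(j,x)+\ell_g+\ell_{g+1},$$
which is (2) for $g+1$.

Finally take $x\in X_r$ satisfying (2). As $j$ is compatible with $b$, we get $d(j,b)\le d(j,x)+\ell_r\le d(j,v)+2\ell$. ◀

### 4.2 Batches

The groups for our test moves come from the random partition of Călinescu, Karloff and Rabani [3]. As in the local embeddings of [1], its radii are adapted to the number of nearby nodes. We then bundle the parts so that each bundle has its own supply of backups.

Let $H$ be a connected multigraph with positive edge lengths, shortest path distance $\delta$ and at least $\kappa\ge2$ nodes. For a node $z$, let $N(z)$ consist of $\kappa$ nodes closest to $z$, and let $R(z)>0$ be the largest distance from $z$ to one of them. Then $|R(x)-R(y)|\le\delta(x,y)$. Fewer than $\kappa$ nodes have distance less than $R(z)$ from $z$, and they all belong to $N(z)$. In particular, a shortest path from $z$ to a node of $N(z)$ has fewer than $\kappa$ edges.

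▶ **Lemma 5.** *There is a random partition of the nodes of $H$ into* batches *of at most $2\kappa$ nodes, each with an associated* reserve *of $\kappa$ nodes, such that:*

*(i) Every node lies in the reserves of at most two batches.*

*(ii) Every node $x$ is joined to each node in the reserve of its batch by a walk with at most $6\kappa$ edges and length at most $8R(x)$.*

*(iii) Any two nodes $x,y$ lie in different batches with probability at most $8(1+\ln2\kappa)\,\delta(x,y)/R(x)$.*

**Proof.** Choose $\theta\in[0,\frac14]$ and an order of the nodes, uniformly and independently. Say that $z$ *claims* $x$ if $\delta(z,x)\le\theta R(z)$. Every node claims itself. The *part* $P_z$ consists of the nodes for which $z$ is the first claimant in the order. Then $P_z\subseteq N(z)$ and $|P_z|<\kappa$. If $z$ can claim $x$ for some $\theta$, then $\delta(z,x)\le R(z)/4$, and hence
$$\tfrac45R(x)\le R(z)\le\tfrac43R(x). \tag{3}$$
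This gives $\delta(z,x)\le R(x)/3$, so fewer than $\kappa$ nodes can claim $x$.

Batches will be unions of parts, so it suffices to prove (iii) for parts. The bound is trivial unless $\delta(x,y)<R(x)/8$. In that case (3) gives $R(z)\ge R(x)/2$ for each of the fewer than $2\kappa$ nodes $z$ that can claim $x$ or $y$. Such a node claims exactly one of the two only for $\theta$ in an interval of length at most $\delta(x,y)/R(z)$. This event has probability at most $8\delta(x,y)/R(x)$.

Number these nodes $z_1,z_2,\dots$ by non-decreasing value of $\min\{\delta(z,x),\delta(z,y)\}/R(z)$. If $x$ and $y$ are separated, the first node in the random order that claims at least one of them claims exactly one. If this node is $z_g$, then $z_1,\dots,z_{g-1}$ also claim at least one, so $z_g$ precedes them all. The latter event has probability $1/g$ and is independent of $\theta$. Summing over $g$ gives (iii).

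To form the batches, scan the nodes by non-decreasing $R$. Make a node $c$ a *hub* if $N(c)$ is disjoint from $N(c')$ for all earlier hubs $c'$. Every node $z$ can then be attached to a hub $c$ with $N(c)\cap N(z)\ne\emptyset$ and $R(c)\le R(z)$.

For each hub $c$, list the non-empty parts $P_z$ of its attached nodes by non-decreasing $R(z)$. Cut the list into batches, ending a batch as soon as it has at least $\kappa$ nodes or the list is exhausted. The reserve of the first batch is $N(c)$. The reserve of each later batch consists of $\kappa$ nodes of the preceding batch. The size bound and (i) follow.

For (ii), let $x\in P_z$ and let $y$ be in the reserve of its batch. Walk from $x$ to $z$, on to a node of $N(z)\cap N(c)$, and on to $c$. If the batch is the first one, continue to $y\in N(c)$. Otherwise $y\in P_{z'}$ with $R(z')\le R(z)$, and we continue through $N(c)\cap N(z')$ and $z'$ to $y$. This uses at most six shortest paths, each with fewer than $\kappa$ edges and length at most $R(z)\le\frac43R(x)$. ◀

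### 4.3 Levels

A single exceptional client in Lemma 4 can make it arbitrarily expensive to close a facility. We therefore let the search close facilities partially, which saves part of their cost and puts a surcharge on the clients that stay.

Put $m=6+\lceil3\log_2t\rceil$ and $L=2m$, so that $2^m\ge64t^3$. Let $p_j=\min_{i\in F}(f_i+d(i,j))$ be the cost of serving client $j$ alone. A state of the search assigns a *level* $\lambda(i)\in\{0,\dots,L\}$ to each facility. A facility $i$ of level $r\ge1$ offers client $j$ the price
$$d(i,j)+2^{-r}p_j\quad\text{if }r<L,\qquad\qquad d(i,j)\quad\text{if }r=L.$$
Facilities of level $0$ make no offer. Let $\gamma_j$ be the minimum of $p_j$ and all offers to $j$. The potential is
$$\Phi=\sum_{i\in F}\lambda(i)f_i+\Gamma,\qquad\text{where }\Gamma=\sum_{j\in D}\gamma_j .$$
A *move* changes the levels of at most $9s$ facilities. With $\eta=1/(4000nL)$, the algorithm is as follows.

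**step (1)** Start with all levels $0$. While some move decreases $\Phi$ by more than $\eta\Phi$, perform it.

**step (2)** Open all facilities of positive level. For each client with $\gamma_j=p_j$, also open a facility attaining $p_j$.

Let $A$ be the set of facilities of level $L$, and $M$ the set of those with levels $1,\dots,L-1$. In any state, step (2) produces a solution of cost at most
$$\Psi:=f(A)+f(M)+\Gamma,\qquad\text{and}\qquad\Psi\le\Phi\le L\Psi .$$
Thus $\Phi\ge\mathrm{OPT}$ throughout, while initially $\Phi=\sum_jp_j\le n\cdot\mathrm{OPT}$. At most $\eta^{-1}\ln n$ moves are performed. Each is found among at most $(n(L+1))^{9s}$ candidates, so the running time is $n^{\mathcal O(s)}$.

From now on we consider the final state and put $\tau=2n\eta\Phi\le\Psi/2000$. If at most $2n$ moves are tested separately on this state, their changes of $\Phi$ sum to at least $-\tau$. Whenever $\gamma_j$ is attained by an offer, we *assign* $j$ to one facility $\sigma(j)$ making that offer.

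Fix any non-empty $S^*\subseteq F$. Let $o(j)$ be a facility of $S^*$ closest to $j$, and write $c^*_j=d(j,o(j))$, $C^*=\operatorname{conn}(S^*)$ and $f^*=f(S^*)$.

Raising $o\in S^*$ to level $L$ changes $\Phi$ by at most $Lf_o+\sum_{j:\,o(j)=o}(c^*_j-\gamma_j)$. Summing over $o$, as in [16], gives
$$\Gamma\le Lf^*+C^*+\tau. \tag{4}$$

Lowering $i\in M$ by one level saves $f_i$ and at most doubles $\gamma_j$ for the clients assigned to $i$. This also holds at level $1$, where these clients have $p_j\le2\gamma_j$. Other clients keep their prices. Summing over $i$ gives
$$f(M)\le\Gamma+\tau. \tag{5}$$

### 4.4 Facilities of the Top Level

It remains to bound $f(A)$. Let $U=\{j\in D:j\in E(o(j))\}$, with the sets $E(\cdot)$ from Lemma 3. Each facility of $S^*$ serves at most $3t^3$ clients of $U$, and $p_j\le f_{o(j)}+c^*_j$. Therefore
$$2^{-m}\sum_{j\in U}p_j\le f^*+C^*. \tag{6}$$

Call a client $j$ *regular* if it is assigned to a facility of $A$ and $j\notin U\cup E(\sigma(j))$. Note that $\gamma_j=d(j,\sigma(j))$ for all clients assigned to $A$.

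Fix $\varepsilon>0$ and form a bipartite multigraph $H$ on disjoint copies of $A$ and $S^*$. For each regular client $j$, it has an edge between $\sigma(j)$ and $o(j)$ of length $\ell_j=\gamma_j+c^*_j+\varepsilon$. By Lemma 3, the points $\sigma(j),j,o(j)$ form a chain with two bridges and length at most $2\ell_j$. Every walk in $H$ thus yields a chain with twice as many bridges as the walk has edges, and at most twice its length.

Apply Lemma 5 with $\kappa=4s$ to each component of $H$ that has at least $\kappa$ nodes. Each smaller component forms one batch without a reserve. A reserve has at least $2s$ nodes on one side of $H$. Choose $s$ of its nodes on such a side uniformly at random as the *backups* of its batch. Since they lie on one side, they are $s$ distinct facilities.

For each batch we test the following move.

- *Raise* to level $L$ the $S^*$-nodes that belong to the batch or are its backups.
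- *Lower* to level $m$ the $A$-nodes of the batch that are not its backups.

A facility which is both raised and lowered gets level $L$, but is counted in both roles below. The move affects at most $2\kappa+s=9s$ facilities. Afterwards all backups have level $L$, every lowered facility has level at least $m$, and no other level has decreased. The first sum in $\Phi$ changes by at most
$$L\cdot f(\text{raised})-m\cdot f(\text{lowered}).$$
Each facility of $S^*$ is raised in at most three moves, by Lemma 5(i). Each facility of $A$ is lowered in at most one move, and this happens with probability at least $\frac12$.

Only clients assigned to a lowered facility $a$ can face a higher price. We distinguish three kinds of such clients $j$.

1. *$j$ is regular and $o(j)$ lies in the batch of $a$.* Then $o(j)$ is raised, and the price of $j$ increases by at most $c^*_j$.

2. *$j$ is regular, $o(j)$ lies in another batch, and a backup is within distance $\gamma_j+32R(a)$ of $j$.* The price increases by at most $32R(a)$. Since $\delta(a,o(j))\le\ell_j$, Lemma 5(iii) bounds the expected contribution of $j$ from this case by $256(1+\ln8s)\,\ell_j$.

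3. *All other clients.* They can stay with $a$, at an increase of at most $2^{-m}p_j$.

We claim that at most $2^m$ clients of $a$ outside $U$ are of the third kind. Those which are not regular belong to $E(a)$, so there are at most $3t^3$ of them. If a regular one exists, its edge leaves the batch, so the batch has backups. By Lemma 5(ii), each backup is reached from $a$ by a chain with at most $48s$ bridges and length at most $16R(a)$. By Lemma 4, all but $(48s^2+1)t\le49t^3$ points $j$ have a backup within distance $d(j,a)+32R(a)$. The total is at most $52t^3\le2^m$, which proves the claim.

Each of these clients has $p_j\le f_a+\gamma_j$, so together they contribute at most $f_a+\sum_{j:\,\sigma(j)=a}\gamma_j$. The clients of the third kind in $U$ are covered by (6), summed over all moves.

There are at most $2n$ batches. We add the changes of all their moves, take expectations and let $\varepsilon\to0$. This gives
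$$\frac{m-1}{2}\,f(A)\le\tau+(3L+1)f^*+\Gamma+2C^*+256(1+\ln8s)(\Gamma+C^*).$$
Since $m\ge6$ and $s\le t$, we have $3L+1\le8(m-1)$ and $1+\ln8s\le m-2$. Hence
$$f(A)\le\tau+16f^*+512(\Gamma+C^*). \tag{7}$$
The saving of $(m-1)f_a$ per lowered facility has cancelled the logarithmic loss of the partition. Combining (4), (5) and (7) gives
$$\Psi\le(514L+16)f^*+1026\,C^*+516\tau .$$
Finally $516\tau\le\Psi/2$, so $\Psi\le(1028L+32)f^*+2052\,C^*$. As $L=\mathcal O(\log t)$, we have proved:

▶ **Theorem 6.** *For $K_{s,t}$-free conflict graphs with $1\le s\le t$ and $t\ge2$, UFL has a deterministic $\mathcal O(\log t)$-approximation with running time $n^{\mathcal O(s)}$. More precisely, there is an absolute constant $c\ge1$ such that the computed solution $S$ satisfies*
$$f(S)+\operatorname{conn}(S)\le c\,\bigl(\lceil\log_2t\rceil\, f(S^*)+\operatorname{conn}(S^*)\bigr)$$
*for every non-empty $S^*\subseteq F$.*

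The logarithm multiplies only the opening costs, which is useful for $k$-MEDIAN. Let $C^*$ be the optimum of such an instance, and give all facilities the opening cost $\beta/(k\lceil\log_2t\rceil)$ for some $\beta>0$. If $\beta\ge C^*$, Theorem 6 returns at most $2ck\lceil\log_2t\rceil$ facilities with connection cost at most $2c\beta$.

Assume that some distance is positive, as the instance is trivial otherwise. Start with $\beta$ equal to the smallest positive distance divided by $4c$, and double it until it exceeds $n$ times the largest distance. The first value $\beta\ge C^*$ gives connection cost at most $4cC^*$. This includes the case $C^*=0$, where the resulting cost is below every positive distance. Keeping the best solution that obeys the size bound gives the following, to be compared with the $\mathcal O(k\log n)$ centres used by Lin and Vitter [18] for arbitrary distances.

▶ **Corollary 7.** *For $K_{s,t}$-free conflict graphs with $1\le s\le t$ and $t\ge2$, one can compute in time $n^{\mathcal O(s)}$ a set of $\mathcal O(k\log t)$ centres whose connection cost is within an absolute constant factor of the $k$-MEDIAN optimum.*

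## 5 Lower Bounds

We first show that the logarithm in Theorem 6 and Corollary 7 is necessary, already for $s=1$. Building on Trevisan [21], Chlebík and Chlebíková [5] prove that there is a constant $c_0$ such that, for every sufficiently large $B$, it is NP-hard to approximate MINIMUM DOMINATING SET within $\ln B-c_0\ln\ln B$ on graphs of maximum degree at most $B$.

Take such a graph with $n$ vertices and $B=\lfloor\sqrt t\rfloor$. Make every vertex a client and a facility of cost $1$. Adjacent vertices get distance $0$, and all other pairs of distinct vertices get distance $n$. The conflicts are the non-adjacent pairs with a common neighbour. So $G_c$ has maximum degree at most $B(B-1)<t$ and is $K_{1,t}$-free.

The solutions with connection cost $0$ are exactly the dominating sets. Every other solution costs more than opening all vertices. An approximation for UFL therefore gives one with the same ratio for MINIMUM DOMINATING SET. Likewise, a $k$-MEDIAN algorithm with any finite ratio must return a dominating set when $k$ is the domination number, and we can try all $k$. This proves:

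▶ **Theorem 8.** *For every sufficiently large fixed $t$, it is NP-hard to approximate UFL within $\frac13\ln t$ on $K_{1,t}$-free conflict graphs, and hence on $K_{s,t}$-free ones for every $s\le t$. On the same instances it is NP-hard to achieve any finite ratio for $k$-MEDIAN with at most $\frac13k\ln t$ centres.*

We next show that the exponent in Theorem 6 has to grow. Karthik, Laekhanukit and Manurangsi [15, Theorems 1.3 and 1.4] consider the following task for an arbitrary computable function $b$: given a graph with $\nu$ vertices and a dominating set of size at most $k$ promised to exist, find a dominating set of size at most $b(k)$. They rule out fpt-algorithms unless $\mathsf{FPT}=\mathsf W[1]$. Under the exponential time hypothesis (ETH), they rule out time $h(k)\,\nu^{o(k)}$ for computable $h$. Both results are proved by reductions, so they apply to randomised algorithms under the randomised versions of the assumptions.

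Given such a graph and an integer $t\ge7$, put $b=\lfloor t/7\rfloor$. We may assume $\nu\ge2^b$, since otherwise exhaustive search takes time depending only on $t$. Let $\rho$ be a power of two with $\frac12\nu^{-1/b}<\rho\le\nu^{-1/b}$. Then $\rho^b\ge\nu^{-2}$.

For every vertex create one facility of cost $1$ and $\nu^4$ clients. Consider each pair of a client of a vertex $v$ and a facility which does not dominate $v$. Independently with probability $\rho$, give this pair distance $b+1$. All other distances are $0$. A dominating set of size at most $k$ is still a solution of cost at most $k$.

Only pairs of positive distance can be conflicts, and these form a bipartite graph between $\nu$ facilities and $\nu^5$ clients. The probability that $G_c$ contains $K_{t,t}$ is therefore at most
$$\nu^t\,\nu^{5t}\rho^{t^2}\le\nu^{6t-t^2/b}\le\nu^{-t}.$$

Now consider a non-empty set of at most $b$ facilities which fails to dominate some vertex $v$. Each client of $v$ is at distance $b+1$ from the whole set with probability at least $\nu^{-2}$. The probability that no client is at this distance is at most $(1-\nu^{-2})^{\nu^4}\le e^{-\nu^2}$. So with probability at least $1-\nu^{-t}-2^\nu e^{-\nu^2}>\frac23$, the conflict graph is $K_{t,t}$-free and every solution of cost at most $b$ is a dominating set.

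Suppose that an algorithm achieves a computable ratio $g(t)$ with $\liminf g(t)/t=0$. For given $k$, compute the least $t\ge7$ with $k\,g(t)\le\lfloor t/7\rfloor$. Run the algorithm on the instance above, which has $\mathcal O(\nu^5)$ points, and stop it if it exceeds its time bound. With probability above $\frac23$ it returns a dominating set of size at most $b$, and $b$ is a computable function of $k$. If $g(t)$ is a constant multiple of $\lceil\log_2t\rceil$, then $t=\Theta(k\log k)$, so an exponent $o(t/\log t)$ becomes $o(k)$. We conclude:

▶ **Theorem 9.** *Let $g,h\colon\mathbb N\to\mathbb N$ be computable, and consider algorithms for UFL that are given $t$ and an instance with $K_{t,t}$-free conflict graph.*

*(a) Ratio $g(t)$ in time $h(t)\,n^{\mathcal O(1)}$ requires $g(t)=\Omega(t)$, unless W[1] has randomised fpt-algorithms.*

*(b) Ratio $\mathcal O(\log t)$ in time $h(t)\,n^{o(t/\log t)}$ is impossible under randomised ETH.*

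Finally, let $\mathcal G$ be a hereditary class in which every $K_{t,t}$ occurs as a subgraph of some member. By Ramsey's theorem, each side of a sufficiently large biclique contains a clique or an independent set of size $r$. So for every $r$, the class contains $K_r$ or $K_{r,r}$. By heredity, it contains all complete graphs or all complete bipartite graphs.

Take a SET COVER instance with $q$ elements and fix a rational $\varepsilon\in(0,\frac12)$. The elements become clients, and the sets become facilities of cost $1$. An element has distance $\varepsilon/q$ from the sets containing it and distance $q$ from the other sets. Add one facility of cost $q$ at distance $0$ from all points. Because of this point, the conflicts are exactly the pairs of positive distance.

If all distances between two elements or two sets are $\varepsilon/q$, then $G_c$ is complete. If they are all $0$, then $G_c$ is complete bipartite. One of the two choices gives $G_c\in\mathcal G$.

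The optimum is at most $1+\varepsilon$ times the size of a minimum cover. A solution of cost less than $q$ is a cover, and any other solution can be replaced by a cover with at most $q$ sets. Ratio $(1-2\varepsilon)\ln q$ would thus give ratio $(1-\varepsilon)\ln q$ for SET COVER, which is NP-hard by [8]. Together with Theorem 2, this classifies all hereditary classes.

▶ **Theorem 10.** *Let $\mathcal G$ be a hereditary class of graphs, and restrict UFL to instances with $G_c\in\mathcal G$. If there is a $t$ such that all graphs in $\mathcal G$ are $K_{t,t}$-free, there is a polynomial-time constant factor approximation. Otherwise, ratio $(1-\varepsilon)\ln|D|$ is NP-hard for every $\varepsilon>0$.*

| Conflict graph | Running time | Best ratio | Assumption for the lower bound |
|---|---|---|---|
| $K_{t,t}$-free | polynomial for fixed $t$ | $\Theta(\log t)$ (Theorems 6, 8) | $\mathsf P\ne\mathsf{NP}$ |
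| $K_{t,t}$-free | $h(t)\,n^{\mathcal O(1)}$ | $\Theta(t)$ (Theorems 2, 9) | no randomised fpt-algorithms for W[1] |
| hereditary class with unbounded bicliques | polynomial | $\Theta(\log\lvert D\rvert)$ ([14], Theorem 10) | $\mathsf P\ne\mathsf{NP}$ |

**Table 1** Approximability of UFL by the structure of the conflict graph.

## 6 Conclusions

Assuming $\mathsf P\ne\mathsf{NP}$, large bicliques are the only obstacle to a constant factor for facility location on hereditary classes of conflict graphs. Among the parameters studied in [4], a bounded vertex cover number or $\mathcal P_3$-cover number excludes a biclique. Cluster vertex deletion number $0$ and split vertex deletion number $0$ both allow complete graphs, and with them the full hardness of set cover.

Some quantitative questions remain. For ratio $\mathcal O(\log t)$ on $K_{t,t}$-free conflict graphs, our upper and lower bounds on the exponent of the running time differ by a factor $\log t$. It is also open which ratios between $\log t$ and $t$ can be reached with smaller exponents, and whether the reduction behind Theorem 9 can be made deterministic.

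Our algorithms do not handle bounds on the cluster sizes, such as capacities or the lower bounds of [4]. Lemmas 3 and 4, however, concern only the distance function. They may therefore help to carry the local search analyses for capacitated facility location over to non-metric distances.
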